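# The optimal rate of inertial Bregman resolvent methods for generalized equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the residual of a monotone generalized equilibrium problem can be made with $N$ evaluations of its Bregman resolvent. The Bregman function is assumed coercive, strictly convex, and bounded and uniformly Fréchet differentiable on bounded sets. Its smoothness is measured by a modulus $\omega$ whose increments $\delta_k=\omega(4^{-k})-\omega(4^{-k-1})$ satisfy $\delta_k/2\le\delta_{k+1}\le\delta_k$; such a modulus always exists. An inertial method with coefficients depending only on $\omega$ and $N$ reaches a residual of order
$$\min_{L\ge0}\Big\{\omega(4^{-L})+\frac1N\Big(\sum_{k<L}\sqrt{\delta_k}\Big)^2\Big\}.$$
In the worst case over spaces and Bregman functions with modulus $\omega$, no deterministic method improves this by more than an absolute constant. Thus an $O(1/N)$ bound depending only on $\omega$ holds exactly when $\sum_k\sqrt{\delta_k}<\infty$. The rate $1/N$ is attained in every superreflexive space with a suitable Bregman function, and no deterministic method beats it in any infinite-dimensional space.

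**MSC:** 47H05; 47J25; 46B20; 90C60

**Keywords:** Generalized equilibrium problem; Bregman resolvent; Inertial method; Optimal rate

## 1 Introduction

Let $Y$ be a real reflexive Banach space with dual $Y^*$, and let $K\subseteq Y$ be nonempty, closed and convex. Given a monotone bifunction $G$ and a skew-symmetric bifunction $b$ on $K\times K$, the generalized equilibrium problem (GEP) asks for $p\in K$ with
$$G(p,v)+b(p,v)-b(p,p)\ge0,\qquad\forall v\in K.\tag{1.1}$$
For $b=0$ this is the problem of Blum and Oettli [1], which covers convex minimization, saddle point problems and monotone variational inequalities.

Methods for (1.1) in Banach spaces are built on the resolvent $\operatorname{res}=\operatorname{res}^g_{G,b}$ associated with a convex function $g$. The point $z=\operatorname{res}w\in K$ is defined by
$$G(z,v)+b(z,v)-b(z,z)\ge\langle\nabla g(w)-\nabla g(z),v-z\rangle,\qquad\forall v\in K.\tag{1.2}$$
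Hence $z$ satisfies (1.1) up to an error $r(w)\|v-z\|$, where
$$r(w)=\|\nabla g(w)-\nabla g(\operatorname{res}w)\|$$
is the *residual* of $w$.

In 2008, Maingé [2] studied inertial Krasnosel'skiĭ–Mann iterations in Hilbert spaces. In 2022, Alansari et al. [3] combined an inertial step with hybrid Bregman projections of the kind used by Reich and Sabach [4]. They proved strong convergence to a solution of (1.1) that is also a fixed point of a Bregman relatively nonexpansive mapping. Inertia is introduced in order to gain speed, but their theorem gives no rate. It leaves open how much speed can be gained under their hypotheses on $g$.

For $g=\frac12\|\cdot\|^2$ on a Hilbert space the answer is known. Iterating the resolvent gives a residual of order $N^{-1/2}$ [5]. Halpern's iteration and Kim's accelerated proximal method give order $1/N$ [6–8], which is optimal [9]; see also [10]. In 2024, Yoon, Kim, Suh and Ryu [11] obtained the same rate for a nonexpansive mapping $T$ from
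$$y_{n+1}=y_n+\frac{N-n-1}{N-n}(Ty_n-Ty_{n-1}).\tag{1.3}$$
These proofs use an inner product or nonexpansiveness in norm. In general neither is available for Bregman resolvents. Non-Euclidean methods that make the gradient of a smooth convex function small are given in [12, 13].

We run a recursion of the form (1.3) in the dual space, with different coefficients, and prove the following.

* If $g$ has a regular modulus $\omega$ (Definition 2.2), the residual after $N$ steps is at most $4\Phi_\omega(N)$, where $\Phi_\omega(N)$ is the quantity displayed in the abstract (Theorem 4.1).
* For every regular $\omega$ and every $N$, there are a finite-dimensional space and a function $g$ with modulus $\omega$ for which every deterministic method has worst-case residual at least $10^{-9}\Phi_\omega(N)$ (Theorem 4.2).
* For each fixed infinite-dimensional space and each admissible $g$, no deterministic method has a better worst-case order than $1/N$ (Theorem 4.3).

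The proof of the upper bound views the inertial scheme as a recursive regularization, an idea used in Euclidean spaces in [14, 15]. The lower bounds use resisting oracles in the sense of Nemirovski and Yudin [16]. The main new construction couples problems of different scales so that they can only be solved one after another.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $|\cdot|$ for inner products and their norms.

**Definition 2.1** A *kernel* is a strictly convex function $g:Y\to\mathbb R$ that is bounded and uniformly Fréchet differentiable on bounded sets and satisfies $g(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.

These are the hypotheses of [3, Theorem 4.1] without total convexity. A kernel is a Legendre function. Its gradient is a bijection onto $Y^*$ with inverse $\nabla g^*$, both maps are bounded on bounded sets, and $g^*$ is coercive [17]. Also, $\nabla g$ is uniformly continuous on bounded sets [3, Lemma 2.4].

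The Bregman distance $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$ satisfies
$$D_g(y,u)-D_g(y,z)-D_g(z,u)=\langle\nabla g(u)-\nabla g(z),z-y\rangle.\tag{2.1}$$
The set $S(p,R)=\{u:D_g(p,u)\le R\}$ is bounded, because $D_g(p,u)=g(p)+g^*(\nabla g(u))-\langle\nabla g(u),p\rangle$.

**Definition 2.2** A *modulus* is a nondecreasing function $\omega$ on $[0,1]$, positive on $(0,1]$, with $\omega(0+)=\omega(0)=0$. Put $\delta_k=\omega(4^{-k})-\omega(4^{-k-1})$ for $k\ge0$. We call $\omega$ *regular* if $\delta_k/2\le\delta_{k+1}\le\delta_k$ for all $k$, and then define
$$\Phi_\omega(N)=\min_{L=0,1,2,\dots}\Big\{\omega(4^{-L})+\frac1N\Big(\sum_{k<L}\sqrt{\delta_k}\Big)^2\Big\}.\tag{2.2}$$
For $R>0$, we say that $g$ *has modulus $\omega$ on $S(p,R)$* if
$$\|\nabla g(u)-\nabla g(v)\|\le\omega\big(D_g(u,v)/R\big)\quad\text{whenever }u,v\in S(p,R),\ D_g(u,v)\le R.\tag{2.3}$$

The minimum in (2.2) exists, since the expression is nondecreasing in $L$ for $L\ge N$.

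**Lemma 2.1** *Every kernel has a regular modulus on $S(p,R)$. If $\nabla g$ is $\alpha$-Hölder on bounded sets, $0<\alpha\le1$, one can take $\omega(t)=Ct^{1/q}$ with $q=1+1/\alpha$.*

*Proof* Let $\sigma$ be the modulus of continuity of $\nabla g$ on the closed unit neighbourhood of $S(p,R)$. For $u,v\in S(p,R)$, $\|h\|=1$ and $0<s\le1$,
$$g(u)-D_g(u,v)+s\langle\nabla g(v),h\rangle\le g(u+sh)\le g(u)+s\langle\nabla g(u),h\rangle+s\sigma(s).$$
Thus $\|\nabla g(u)-\nabla g(v)\|\le\sigma(s)+Rt/s$, where $t=D_g(u,v)/R$. The choice $s=\sqrt t$ gives a modulus $\omega$, and $s=t^{1/(1+\alpha)}$ gives the second assertion.

To obtain regularity, choose $1=t_0>t_1>\cdots\to0$ with $\omega(t_j)\le2^{-j}\omega(1)$, and $\alpha_j\in(0,\frac12]$ with $t_{j+1}^{\alpha_j}\ge\frac12$. Each $t^{\alpha_j}$ is regular. Hence so is $2\omega(1)\sum_{j\ge0}2^{-j}t^{\alpha_j}$, which dominates $\omega$. ∎

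The next two lemmas serve the lower bounds.

**Lemma 2.2** *In a Hilbert space, let $\chi,v_1,\dots,v_l$ be orthonormal, and let $e_1,\dots,e_l$ be pairwise orthogonal vectors of norm $0$ or $1$. Suppose that $(e_i,v_j)=0$ for $i<j$ and $(e_j,v_j)\le\frac12$. Then there are $c_j\in[-2,2]$ such that*
$$f=\chi+\sum_{j\le l}c_j(v_j-e_j)$$
*is a unit vector orthogonal to $e_1,\dots,e_l$. If $\chi\perp e_1,\dots,e_\tau$, one can take $c_1=\dots=c_\tau=0$.*

*Proof* Put $f_0=\chi$ and
$$c_j=\frac{(f_{j-1},e_j)}{1-(e_j,v_j)},\qquad f_j=f_{j-1}+c_j(v_j-e_j).$$
Assume that $f_{j-1}$ is a unit vector orthogonal to $e_1,\dots,e_{j-1}$. Then $|c_j|\le2$ and $f_j\perp e_1,\dots,e_j$. If $e_j=0$, then $f_j=f_{j-1}$. Otherwise both sides of $f_j+c_je_j=f_{j-1}+c_jv_j$ are orthogonal sums, so $|f_j|=1$. The last assertion follows from the formula for $c_j$. ∎

**Lemma 2.3** (Dvoretzky, Milman; see [18]) *Let $\dim Y=\infty$, let $g$ be Lipschitz on bounded sets, and let $d\in\mathbb N$ and $\varrho,\eta>0$. There is a $d$-dimensional subspace with a Euclidean norm satisfying $\varrho|x|\le\|x\|\le2\varrho|x|$, on which $|g(x)-g(x')|\le\eta$ whenever $|x|=|x'|\le2$.*

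Indeed, Dvoretzky's theorem gives such norms on subspaces of any finite dimension. By Milman's theorem, a function with a given Lipschitz constant on a sphere of sufficiently large dimension is almost constant on a great sphere of prescribed dimension. One applies this successively to a finite net of radii in $[0,2]$.

Throughout, $g$ is a kernel and the following assumptions from [3] are in force.

**Assumption 2.1** For all $u,u',v\in K$: $G(u,u)=0$; $G(u,v)+G(v,u)\le0$; $\limsup_{s\downarrow0}G(u+s(u'-u),v)\le G(u,v)$; and $G(u,\cdot)$ is convex and lower semicontinuous.

**Assumption 2.2** The bifunction $b$ is continuous and convex in its second argument, and $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$ for all $u,v\in K$.

## 3 Resolvent operator

The bifunction $F(u,v)=G(u,v)+b(u,v)-b(u,u)$ satisfies Assumption 2.1. Hence
$$Au=\{a\in Y^*:F(u,v)\ge\langle a,v-u\rangle\ \ \forall v\in K\},\qquad u\in K,$$
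defines a monotone operator. Its zeros are the solutions of (1.1), and (1.2) says that $\nabla g(w)-\nabla g(z)\in Az$. The existence and uniqueness theorem for resolvents, applied to the kernel $\mu g$, reads as follows.

**Lemma 3.1** ([4, Lemmas 1 and 2], [3, Lemma 3.1]) *For $\mu>0$ and $s\in Y^*$ there is exactly one $y\in K$ with $s-\mu\nabla g(y)\in Ay$.*

**Lemma 3.2** *Let $a\in Az$, $a'\in Ay$ and $t>0$. If $\nabla g(z)+t(a-a')$ equals a convex combination $\sum_i\lambda_i\nabla g(u_i)$, then*
$$D_g(y,z)+\sum_i\lambda_iD_g(z,u_i)\le\sum_i\lambda_iD_g(y,u_i).$$

*Proof* By (2.1), the right side minus the left side is $t\langle a-a',z-y\rangle\ge0$. ∎

The skew-symmetric term alone can reproduce any finite monotone set. The next lemma is an explicit finite version of Krauss's representation of monotone operators by saddle functions [19].

**Lemma 3.3** *Let finitely many pairs $(z_i,a_i)\in Y\times Y^*$ satisfy $\langle a_i-a_j,z_i-z_j\rangle\ge0$. There is a problem (1.1) with $K=Y$ and $G=0$ such that $a_i\in Az_i$ for all $i$.*

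*Proof* Put $M_{ij}(u,v)=\langle a_i,v\rangle-\langle a_j,u\rangle+\frac12\langle a_j-a_i,z_i+z_j\rangle$ and
$$b(u,v)=\max_\alpha\min_\beta\sum_{i,j}\alpha_i\beta_jM_{ij}(u,v),$$
where $\alpha,\beta$ are probability vectors. Then $b$ is Lipschitz. It is convex in $v$, since the inner minimum is affine in $v$. As $M_{ij}(u,v)=-M_{ji}(v,u)$, the minimax theorem gives $b(u,v)=-b(v,u)$. So $b(u,u)=0$ and Assumption 2.2 holds. Finally,
$$M_{ij}(z_i,v)=\langle a_i,v-z_i\rangle+\tfrac12\langle a_i-a_j,z_i-z_j\rangle,$$
and therefore $b(z_i,v)\ge\langle a_i,v-z_i\rangle$. ∎

An *$N$-step method* is a deterministic rule that chooses $w_1,\dots,w_N\in Y$, each $w_n$ as a function of the earlier answers $z_i=\operatorname{res}w_i$, $i<n$. Its error is $r(w_N)$. It may use full knowledge of $Y$, $g$, $K$ and $N$, but has no other access to $G$ and $b$. Inertial, Halpern and hybrid projection schemes built on (1.2) are all of this type.

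*Remark 3.1* To prove a lower bound, we may invent the answers $z_n$ as the method runs. It suffices that the pairs $(z_n,\nabla g(w_n)-\nabla g(z_n))$, together with a pair $(p,0)$, form a monotone set. Lemma 3.3 then gives a problem with solution $p$ on which the method has exactly this run.

## 4 Main results

Given $x_0\in Y$ and $1>\theta_1\ge\dots\ge\theta_{N-1}\ge0$, consider the inertial scheme
$$\begin{cases}z_0=w_1=x_0,\\ z_n=\operatorname{res}w_n,&1\le n\le N,\\ w_{n+1}=\nabla g^*\big(\nabla g(w_n)+\theta_n(\nabla g(z_n)-\nabla g(z_{n-1}))\big),&1\le n<N.\end{cases}\tag{4.1}$$
The limiting choice $\theta_n\equiv1$ is the plain iteration $w_{n+1}=\operatorname{res}w_n$. We set $\theta_0=1$, $\theta_N=0$ and $\Pi_n=\theta_1\cdots\theta_n$, with $\Pi_0=1$.

**Theorem 4.1** *Let $p$ solve (1.1), let $D_g(p,x_0)\le R$, and let $g$ have modulus $\omega$ on $S(p,R)$. Then (4.1) satisfies $D_g(p,z_n)\le R$ for all $n$, and*
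$$r(w_N)\le2\sum_{n=1}^N(\theta_{n-1}-\theta_n)\,\omega(\Pi_{n-1}).\tag{4.2}$$
*If $\omega$ is regular, there are coefficients depending only on $\omega$ and $N$ for which*
$$r(w_N)\le4\Phi_\omega(N).$$

*Proof* Write $\zeta_n=\nabla g(z_n)$, $a_n=\nabla g(w_n)-\zeta_n\in Az_n$ and $\mu_n=1-\theta_n$.

*Step I. Regularized solutions.* Put $s_n=\sum_{i=1}^n(\mu_i-\mu_{i-1})\zeta_{i-1}$. Then
$$\zeta_n+a_n=\nabla g(w_n)=\theta_n\zeta_{n-1}+s_n.\tag{4.3}$$
This is clear for $n=1$. If it holds for $n<N$, then $\nabla g(w_{n+1})=\theta_n\zeta_n+s_n=\theta_{n+1}\zeta_n+s_{n+1}$.

By Lemma 3.1, for $1\le n\le N$ there is a unique $y_n$ with
$$c_n:=s_n-\mu_n\nabla g(y_n)\in Ay_n.$$
Both $\zeta_n+a_n$ and $\nabla g(y_n)+c_n/\mu_n$ are convex combinations of $\zeta_0,\dots,\zeta_{n-1}$. Since $0\in Ap$, Lemma 3.2 and induction give $z_n,y_n\in S(p,R)$. Since $\nabla g(y_1)+c_1/\mu_1=\zeta_0$, the same lemma gives $D_g(y_1,z_0)\le R$.

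*Step II. $D_g(y_n,z_{n-1})\le R\Pi_{n-1}$.* By (4.3), $\zeta_n+a_n-c_n=\theta_n\zeta_{n-1}+\mu_n\nabla g(y_n)$. Lemma 3.2 yields
$$D_g(y_n,z_n)\le\theta_nD_g(y_n,z_{n-1}).$$
With $\lambda=1-\mu_n/\mu_{n+1}$ we also have
$$\nabla g(y_{n+1})+\frac{c_{n+1}-c_n}{\mu_{n+1}}=(1-\lambda)\nabla g(y_n)+\lambda\zeta_n.$$
If $\lambda>0$, Lemma 3.2 gives $D_g(y_{n+1},z_n)\le D_g(y_n,z_n)$. If $\lambda=0$, then $y_{n+1}=y_n$. The claim follows by induction.

*Step III. $D_g(y_n,z_m)\le R\Pi_{n-1}$ for $n-1\le m\le N$.* For $m\ge n$,
$$\zeta_m+a_m-c_n=\theta_m\zeta_{m-1}+(s_m-s_n)+\mu_n\nabla g(y_n)$$
is a convex combination of $\nabla g(y_n)$ and $\zeta_{n-1},\dots,\zeta_{m-1}$. Apply Lemma 3.2 and induction on $m$, starting from Step II.

*Step IV. Proof of (4.2).* Step III and (2.3) show that $\zeta_{n-1}$ and $\zeta_N$ both lie within $\omega(\Pi_{n-1})$ of $\nabla g(y_n)$. Since $\theta_N=0$, (4.3) gives
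$$a_N=\sum_{n=1}^N(\theta_{n-1}-\theta_n)(\zeta_{n-1}-\zeta_N),$$
and (4.2) follows.

*Step V. Choice of coefficients.* Let $L$ attain (2.2), and put $\sigma=\sum_{k<L}\sqrt{\delta_k}$. Set $m_k=\lceil N\sqrt{\delta_k}/\sigma\rceil-1$ for $k<L$, and $m_k=0$ for $k\ge L$. These integers are nonincreasing and $\sum m_k\le N-1$. Let $\ell$ be the first index with $m_\ell=0$.

For $k=0,\dots,\ell-1$ in turn, use the coefficient $4^{-1/m_k}$ for $m_k$ steps. Afterwards use $0$. The only nonzero terms in (4.2) occur at the starts of these stages, where $\Pi_{n-1}=4^{-k}$. Summation by parts and the inequality $1-4^{-1/m}\le2/(1+m)$ give
$$r(w_N)\le2\sum_{k<\ell}(1-4^{-1/m_k})\delta_k+2\omega(4^{-\ell})\le4\sum_{k\ge0}\frac{\delta_k}{1+m_k}\le4\Big(\frac{\sigma^2}N+\omega(4^{-L})\Big).\qquad∎$$

We now show that this bound is optimal for every regular modulus.

**Theorem 4.2** *Let $\omega$ be regular and $N\ge1$. There are a finite-dimensional normed space $Y$ and a strongly convex kernel $g$ on $Y$ with the following properties.*

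(i) *$\|\nabla g(u)-\nabla g(v)\|\le\omega(D_g(u,v))$ whenever $D_g(u,v)\le1$.*

(ii) *For every $N$-step method there is a problem (1.1) with $K=Y$, $G=0$ and a solution $p$, such that $D_g(p,0)\le1$ and*
$$r(w_N)\ge10^{-9}\,\Phi_\omega(N).$$

The proof rests on the following lemma. It builds $L$ blocks, where block $k$ takes $m_k$ steps to solve and the times for different blocks add up. Superscripts $k=0,\dots,L-1$ denote blocks.

**Lemma 4.1** *Let $H$ be a Hilbert space with $\dim H\ge2N$ and closed unit ball $B$. Let integers $m_k\ge1$ and numbers $\kappa_k\ge1$, $E_k>0$ be given, with*
$$E_{k+1}/m_{k+1}\le2^{-12}E_k/m_k.\tag{4.4}$$
*One can answer any adaptively chosen $\xi_1,\dots,\xi_N\in H^L$ by vectors $x_n\in B^L$ so that, with $a_n^k=\xi_n^k-\kappa_kx_n^k$, the following hold.*

(a) *For some $x_*\in B^L$, the pairs $(x_n,a_n)$ and $(x_*,0)$ form a monotone set for the pairing $\sum_kE_k(a^k,x^k)$.*

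(b) *The set $J=\{k:|a_N^k|<1/(288m_k)\}$ satisfies $\sum_{k\in J}m_k<N$.*

*Proof* The Gaussian kernel is positive definite. Hence there are a Hilbert space $\Psi$ and a map $\psi$ from $H^L$ into its unit sphere with $(\psi(x),\psi(x'))=\exp(-2^{11}|x-x'|^2)$. In particular,
$$|\psi(x)-\psi(x')|^2\le2^{12}|x-x'|^2.\tag{4.5}$$

*Step I. The answers.* At time $n$ we treat the blocks in increasing order. Fix $k$, omit its index, and put
$$\mu=\frac1{144m},\qquad\psi_n=\psi(x_n^0,\dots,x_n^{k-1},0,\dots,0).$$
We work in $H\oplus\Psi$. Suppose that $x_j,v_j\in H$ have been chosen for $j<n$. Let $u_j=x_j+\sqrt\mu\,\psi_j$, and let the $e_j$ be their Gram–Schmidt orthonormalization, with $e_j=0$ when $u_j$ lies in the span of its predecessors.

Choose a unit vector $v_n\in H$ orthogonal to $\xi_n$ and to all $x_j,v_j$ with $j<n$. The map
$$T_nu=\sum_{j<n}(u,e_j)v_j+\operatorname{dist}\big(u,\operatorname{span}\{e_j:j<n\}\big)\,v_n$$
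is nonexpansive. Let $x_n$ be the fixed point of the contraction
$$x\mapsto P_B\Big(\frac{\xi_n+T_n(x+\sqrt\mu\,\psi_n)}{1+\kappa+\mu}\Big),$$
where $P_B$ is the metric projection. Then
$$\xi_n+T_nu_n=(1+\kappa+\mu+\lambda_n)x_n,$$
where $\lambda_n\ge0$, and $\lambda_n=0$ if $|x_n|<1$.

Let $d_n=\operatorname{dist}(u_n,\operatorname{span}\{e_j:j<n\})$. Taking the inner product with $v_n$ gives $(x_n,v_n)\le d_n/2$. Since $v_n\perp e_j$ for $j<n$, it follows that $(e_n,v_n)\le\frac12$.

After the last step, define $Tu=\sum_{j\le N}(u,e_j)v_j$. This linear map has norm at most one, and $Tu_n=T_nu_n$. Therefore
$$a_n=(1+\mu+\lambda_n)x_n-T(x_n+\sqrt\mu\,\psi_n).\tag{4.6}$$

*Step II. Proof of (a).* Define $x_*$ block by block as the fixed point of $x\mapsto P_B\big(T(x+\sqrt\mu\,\psi_*)/(1+\mu)\big)$, where $\psi_*$ is formed from the earlier blocks of $x_*$. Then $(x_*,0)$ also satisfies a relation (4.6).

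Take any two of the pairs, and denote differences by $\Delta$. The terms $\lambda x$ are outward normals to $B$, so $(\Delta(\lambda x),\Delta x)\ge0$. By (4.6) and (4.5),
$$\begin{aligned}(\Delta a^k,\Delta x^k)&\ge(1+\mu_k)|\Delta x^k|^2-|\Delta x^k|\big(|\Delta x^k|^2+\mu_k|\Delta\psi^k|^2\big)^{1/2}\\&\ge\mu_k\Big(|\Delta x^k|^2-2^{11}\sum_{j<k}|\Delta x^j|^2\Big).\end{aligned}$$
By (4.4), $2^{11}\sum_{k>j}E_k\mu_k\le E_j\mu_j$. Multiplying by $E_k$ and summing proves (a).

*Step III. A solved block costs time.* Fix $k\in J$ and $0\le\tau<N$. Suppose that some unit vector $\chi\in\Psi$ satisfies
$$\chi\perp\psi_1,\dots,\psi_\tau,\qquad(\chi,\psi_N)\ge\tfrac12.\tag{4.7}$$
We claim that
$$\tau+m<N,\qquad\operatorname{dist}\big(x_N,\operatorname{span}\{x_j:j\le\tau+m\}\big)\ge2^{-6}.\tag{4.8}$$

As $k\in J$, we have $|a_N|<\mu/2$. If $|x_N|=1$, then (4.6) would give $(a_N,x_N)\ge1+\mu-\sqrt{1+\mu}\ge\mu/2$. So $\lambda_N=0$, and
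$$\rho:=|x_N-Tu_N|=|a_N-\mu x_N|\le\tfrac32\mu.$$

Apply Lemma 2.2 with $l=\min\{\tau+m,N\}$, and put $y=\sum_{j\le l}c_jv_j$. By (4.7), $\chi\perp e_1,\dots,e_\tau$, so $|y|\le2\sqrt m$. Since $(v_j,Tu_N)=(e_j,u_N)$,
$$(f,u_N)=\sqrt\mu\,(\chi,\psi_N)+(y,x_N-Tu_N)\ge\tfrac12\sqrt\mu-3\mu\sqrt m=\tfrac14\sqrt\mu.$$

Let $W=\operatorname{span}\{x_j,v_j:j\le l\}$, and let $x^\perp$ be the component of $x_N$ orthogonal to $W$. The vectors $x^\perp,f,e_1,\dots,e_l$ are pairwise orthogonal, and $u_N\in\operatorname{span}\{e_1,\dots,e_N\}$. Bessel's inequality gives
$$|x^\perp|^2+\frac\mu{16}\le\sum_{j>l}(u_N,e_j)^2.$$
The right side is the squared norm of the component of $Tu_N$ orthogonal to $W$, because $v_j\perp W$ for $j>l$. It is therefore at most $(|x^\perp|+\rho)^2$. Hence
$$\frac\mu{16}\le3\mu|x^\perp|+\frac94\mu^2\le3\mu|x^\perp|+\frac\mu{64}.$$
Thus $|x^\perp|\ge2^{-6}$. In particular $l<N$, and (4.8) follows.

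*Step IV. Proof of (b).* Go through $J$ in increasing order. For its first element, (4.7) holds with $\tau=0$ and $\chi=\psi_N$.

Suppose that (4.8) holds for $k\in J$, and let $k'>k$. Let $X_n$ be $x_n$ with the blocks of index at least $k'$ replaced by zero. Then $X_N$ has distance $d\ge2^{-6}$ from $V=\operatorname{span}\{X_j:j\le\tau+m_k\}$. Let $X'$ be its orthogonal projection onto $V$. By Pythagoras' theorem,
$$\psi(X_N)-\exp(-2^{11}d^2)\,\psi(X')$$
is orthogonal to $\psi(V)$. Its normalization $\chi$ satisfies $(\chi,\psi(X_N))=(1-\exp(-2^{12}d^2))^{1/2}>\frac12$.

So (4.7) holds for block $k'$ with $\tau+m_k$ in place of $\tau$. Induction and the first inequality in (4.8) prove (b). ∎

*Proof of Theorem 4.2*

*Step I. Parameters.* Put $\gamma_k=\delta_{24k}$, $E_k=2^{-24k}$ and
$$U(\lambda)=\sum_{k\ge0}\min\{\gamma_k,\lambda\sqrt{\gamma_k}\}.$$
This function is continuous and bounded, and $U(\lambda)\ge\lambda\sqrt{\gamma_0}$ for small $\lambda$. So we can fix $\lambda>0$ with $U:=U(\lambda)=4\lambda^2N$.

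Let $\ell$ be the number of indices with $\sqrt{\gamma_k}\ge\lambda$. Since $(\delta_i)$ is nonincreasing,
$$\sum_{i<24\ell}\sqrt{\delta_i}\le\frac{24U}\lambda,\qquad\omega(4^{-24\ell})=\sum_{i\ge24\ell}\delta_i\le24U.$$
Consequently
$$\Phi_\omega(N)\le(24+4\cdot24^2)U=2328\,U.\tag{4.9}$$

Choose $L$ so that the first $L$ terms of $U$ sum to at least $3U/4$, and put $m_k=\lceil\sqrt{\gamma_k}/\lambda\rceil$. Regularity gives $m_k\le2^{12}m_{k+1}$, so (4.4) holds. Moreover,
$$\tfrac12\min\{\gamma_k,\lambda\sqrt{\gamma_k}\}\le\gamma_k/m_k\le\lambda^2m_k.\tag{4.10}$$

*Step II. The kernel.* Let $H=\mathbb R^{2N}$ and $Y=H^L$, with $\|u\|=18\max_k|u^k|$. The dual norm is $\frac1{18}\sum_k|a^k|$. Let $h_0$ be the Huber function on $H$, given by $h_0(0)=0$ and $\nabla h_0=P_B$. With $\eta=E_L/2$, put
$$h=(1-\eta)h_0+\frac\eta2|\cdot|^2,\qquad g(u)=\sum_{k<L}E_k\,h(\gamma_ku^k/E_k).$$
Then $g$ is a strongly convex kernel. In the coordinates $x^k=\gamma_ku^k/E_k$,
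$$\nabla g(u)^k=\gamma_k\nabla h(x^k),\qquad D_g(u,\tilde u)=\sum_kE_kD_h(x^k,\tilde x^k).$$

*Step III. Proof of (i).* Let $t=D_g(u,\tilde u)\in(4^{-j-1},4^{-j}]$ with $j\ge0$. In block $k$ we have $D_h\le t/E_k$. Since $h$ is convex and $\nabla h$ is $1$-Lipschitz, $|\Delta\nabla h|\le\sqrt{2D_h}$. Also
$$|\Delta\nabla h|\le2+\eta|\Delta x^k|\le2+\sqrt{2\eta D_h}\le3.$$
Hence $|\Delta\nabla h|\le3\min\{1,2^{12k-j}\}$. If $24k<j$, regularity gives $\gamma_k\le2^{j-24k}\delta_j$. Therefore
$$\|\nabla g(u)-\nabla g(\tilde u)\|\le\frac16\Big(\sum_{24k<j}2^{-12k}\delta_j+\sum_{24k\ge j}\gamma_k\Big)\le\frac12\omega(4^{-j})\le\omega(4^{-j-1})\le\omega(t).$$

*Step IV. Proof of (ii).* Use Lemma 4.1 with $\kappa_k=1$. Given $w_n$, set $\xi_n^k=\nabla g(w_n)^k/\gamma_k$, and answer $z_n^k=E_kx_n^k/\gamma_k$. Since $\nabla h$ is the identity on $B$,
$$\nabla g(w_n)^k-\nabla g(z_n)^k=\gamma_ka_n^k.$$
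By (a) and Remark 3.1, these answers come from a problem with solution $p^k=E_kx_*^k/\gamma_k$. It satisfies $D_g(p,0)\le\frac12\sum E_k\le1$. By (b) and (4.10),
$$r(w_N)\ge\frac1{18\cdot288}\sum_{k<L,\ k\notin J}\frac{\gamma_k}{m_k}\ge\frac1{5184}\Big(\frac{3U}8-\lambda^2N\Big)=\frac U{41472}.$$
Together with (4.9), this proves (ii). ∎

The space in Theorem 4.2 is chosen to be difficult. The next result shows that no choice of infinite-dimensional space or kernel allows a better order than $1/N$.

**Theorem 4.3** *Let $\dim Y=\infty$, let $g$ be any kernel, and choose $\varrho>0$ so that $g(u)\ge g(0)+6$ for $\|u\|\ge\varrho$. For every $N$-step method there is a problem (1.1) with $K=Y$, $G=0$ and a solution of norm at most $3\varrho$, such that*
$$r(w_N)\ge\frac1{80\varrho N}.$$

*Proof* Put $\sigma=(5N)^{-1/2}$, $\varepsilon=\sigma/(12N)$ and $\eta=\varepsilon^2/8$.

*Step I. An almost radial section.* Take the subspace of Lemma 2.3 with $d=2N+2$. Write it as an orthogonal sum $\mathbb Re\oplus H$ with $|e|=1$, and let $B$ be the closed Euclidean unit ball of $H$. The convex function $t\mapsto g(te)$ has slope at least $6$ for $t\ge1$. So, for $x,x'\in B$ with $|x'|\le|x|$,
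$$g(e+x)-g(e+x')\ge6(|e+x|-|e+x'|)-2\eta\ge2(|x|^2-|x'|^2)-2\eta.\tag{4.11}$$

*Step II. The answers.* Fix a unit vector $\chi\in H$, and let $\phi(s)=\operatorname{sign}(s)\max\{|s|-\varepsilon,0\}$. At time $n$, choose a unit vector $v_n\in H$ annihilated by $\nabla g(w_n)$ and orthogonal to $\chi$ and to all earlier $x_j,v_j$. Put
$$T_nx=\sigma\chi+\sum_{j<n}\phi\big((x,e_j)\big)v_j+\phi\big(\operatorname{dist}(x,\operatorname{span}\{e_j:j<n\})\big)v_n.$$
A continuous variational inequality on $B$ has a solution. Thus there is $x_n\in B$ such that, with $z_n=e+x_n$ and $a_n=\nabla g(w_n)-\nabla g(z_n)$,
$$\langle a_n,x_n-x\rangle\ge(x_n-T_nx_n,x_n-x),\qquad\forall x\in B.\tag{4.12}$$
We answer $z_n$. Let $d_n$ be the length of the component of $x_n$ orthogonal to the earlier $e_j$. If $d_n>\varepsilon$, let $e_n$ be that component normalized. Otherwise let $e_n=0$.

Put $s=(x_n,v_n)$ and take $x=x_n-sv_n$ in (4.12). Convexity of $g$ and (4.11) give $3s^2\le|s|d_n+2\eta$. If $d_n>\varepsilon$, then $2\eta<d_n^2/4$, so $|s|\le d_n/2$. Thus $(e_n,v_n)\le\frac12$ in all cases.

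*Step III. The solution.* The map $Tx=\sigma\chi+\sum_{j\le N}\phi((x,e_j))v_j$ is nonexpansive. Since $x_n$ lies within $\varepsilon$ of $\operatorname{span}\{e_j:j\le n\}$, we have $Tx_n=T_nx_n$. Adding two inequalities (4.12) shows that the pairs $(z_n,a_n)$ form a monotone set.

Apply Lemma 2.2 with $l=N$, and put
$$x_*=\sigma\Big(\chi+\sum_jc_jv_j\Big)=\sigma\Big(f+\sum_jc_je_j\Big).$$
Then $|x_*|^2\le\sigma^2(1+4N)\le1$. Using the first expression against $Tx_n$ and the second against $x_n$, we get
$$(Tx_n-x_n,x_*)\ge\sigma\big(\sigma-(2N+1)\varepsilon\big)\ge\tfrac34\sigma^2.$$
Also $|Tx_n|^2\le\sigma^2+|x_n|^2$, so $(x_n-Tx_n,x_n)\ge-\sigma^2/2$. With $p=e+x_*$, (4.12) now gives
$$\langle a_n,z_n-p\rangle\ge\frac{\sigma^2}4=\frac1{20N}.$$
So Remark 3.1 applies. Since $\|p\|\le3\varrho$ and $\|z_N-p\|\le4\varrho$, the theorem follows. ∎

## 5 Consequences

We first obtain the exact condition for acceleration to order $1/N$.

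**Corollary 5.1** *For a regular modulus $\omega$, the following are equivalent.*

(i) *There is a constant $C$, depending only on $\omega$, such that for all $N,Y,g,x_0,R$ some $N$-step method has $r(w_N)\le C/N$ on all problems satisfying the hypotheses of Theorem 4.1.*

(ii) $\sum_{k\ge0}\sqrt{\omega(4^{-k})-\omega(4^{-k-1})}<\infty$.

*Proof* Under (ii), letting $L\to\infty$ in (2.2) gives $N\Phi_\omega(N)\le(\sum_k\sqrt{\delta_k})^2$, and Theorem 4.1 gives (i).

Under (i), Theorem 4.2 shows that $N\Phi_\omega(N)$ is bounded. The minimizers $L_N$ in (2.2) then tend to infinity, while $\sum_{k<L_N}\sqrt{\delta_k}$ stays bounded. ∎

**Corollary 5.2** *In Theorem 4.1, let $\omega(t)=Ct^{1/q}$ with $q\ge2$. Then*
$$\theta_n=\Big(\frac{N-n}{N-n+1}\Big)^{2q}\qquad\text{gives}\qquad r(w_N)\le\frac{8qC}N.\tag{5.1}$$
*Every superreflexive space has a kernel with Hölder gradient that is totally convex on bounded sets. With this kernel, (4.1) has rate $O(1/N)$, and in infinite dimension this order is optimal among deterministic methods.*

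*Proof* Here $\omega(\Pi_n)=C(N-n)^2/N^2$ and $1-\theta_n\le2q/(N-n+1)$. Summing (4.2) by parts gives
$$r(w_N)\le2\sum_{n=1}^N(1-\theta_n)\big(\omega(\Pi_{n-1})-\omega(\Pi_n)\big)\le\frac{8qC}N.$$

Now let $Y$ be superreflexive. By Pisier's theorem [20], we may assume that $\|\cdot\|$ is uniformly convex on $Y$, and $Y^*$ has an equivalent norm $\|\cdot\|_0$ such that, for some $q\ge2$ and $c>0$,
$$\big\|\tfrac{a+a'}2\big\|_0^q+c\|a-a'\|^q\le\tfrac12\big(\|a\|_0^q+\|a'\|_0^q\big).$$

We combine the two norms by the usual averaging device. For $j\ge1$, let $g_j$ be the conjugate of the function $(\|\cdot\|^q+j^{-1}\|\cdot\|_0^q)/q$ on $Y^*$. That function is uniformly convex of power $q$, so $\nabla g_j$ is $1/(q-1)$-Hölder with some constant $C_j$. On bounded sets, $g_j$ converges uniformly to $\|\cdot\|^s/s$, $s=q/(q-1)$, which is uniformly convex there.

Hence $g=\sum_j2^{-j}(1+C_j)^{-1}g_j$ is a kernel with Hölder gradient. It is uniformly convex, and so totally convex, on bounded sets. Apply Lemma 2.1, (5.1) and Theorem 4.3. ∎

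The scheme can also be appended to any strongly convergent method without changing its limit.

**Corollary 5.3** *Let $g$ be totally convex on bounded sets, let $\nabla g$ be $\alpha$-Hölder on bounded sets with $0<\alpha\le1$, and put $q=1+1/\alpha$. Suppose that $u_N$ converges strongly to a solution $p$ of (1.1). Run (4.1) from $u_N$ with the coefficients (5.1), and call the last points $\hat w_N$ and $\hat z_N$. Then $\hat z_N\to p$ strongly and $r(\hat w_N)=o(1/N)$.*

*Proof* Put $R_N=D_g(p,u_N)+1/N\to0$. By Lemma 2.1 with $R=1$, for large $N$ the kernel has modulus $C(R_Nt)^{1/q}$ on $S(p,R_N)$, with $C$ independent of $N$. Thus $r(\hat w_N)\le8qCR_N^{1/q}/N$. Also $D_g(p,\hat z_N)\le R_N$, and total convexity on bounded sets gives $\hat z_N\to p$ [3, Lemma 2.3]. ∎

In particular, $u_N$ may be the hybrid sequence of [3, Theorem 4.1]. The limit is then still the Bregman projection of the starting point onto the common solutions of the equilibrium and fixed point problems, and the equilibrium residual is $o(1/N)$.

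## 6 Examples

*Example 6.1* Let $Y=L^s$ with $1<s\le2$, let $g=\|\cdot\|^s/s$, and put $q=s/(s-1)$. Integrating the scalar inequality $(|a|^{q-2}a-|c|^{q-2}c)(a-c)\ge2^{2-q}|a-c|^q$ gives
$$D_g(u,v)=D_{g^*}(\nabla g(v),\nabla g(u))\ge\frac{2^{2-q}}q\|\nabla g(u)-\nabla g(v)\|^q.$$
So $\omega(t)=3(Rt)^{1/q}$ is a modulus, and (5.1) gives
$$r(w_N)\le\frac{24q\,R^{1/q}}N.$$
For the plain resolvent iteration, the standard estimate $\sum_nD_g(z_n,z_{n-1})\le R$ gives only $\min_{n\le N}r(w_n)\le3(R/N)^{1/q}$.

*Example 6.2* For $\beta>0$, let $\omega_\beta(t)=(2\beta+2+\log_4(1/t))^{-\beta}$. This modulus is regular, and $\delta_k\asymp(k+1)^{-\beta-1}$. Substitution in (2.2) gives Table 1.

**Table 1** Optimal worst-case residual for the modulus $\omega_\beta$ ($L,N\ge2$; constants depend on $\beta$)

| Range | Order of $\sum_{k<L}\sqrt{\delta_k}$ | Order of $\Phi_{\omega_\beta}(N)$ |
|---|---|---|
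| $\beta>1$ | $1$ | $1/N$ |
| $\beta=1$ | $\log L$ | $(\log N)^2/N$ |
| $0<\beta<1$ | $L^{(1-\beta)/2}$ | $N^{-\beta}$ |

*Example 6.3* For $0<\beta<1$, the optimal order $N^{-\beta}$ already occurs for one fixed kernel on a Hilbert space. Let $H=\ell_2$, $Y=\ell_2(H)$, $E_k=2^{-24k}$ and $\gamma_k=(k+1)^{-\beta-1/2}$. With the Huber function $h_0$ on $H$, put
$$g(u)=\tfrac12\|u\|^2+\sum_{k\ge0}E_k\,h_0(\gamma_ku^k/E_k).$$
Its gradient is a uniform limit of Lipschitz maps, and $g$ is a strongly convex kernel. Put $\kappa_k=1+E_k/\gamma_k^2$ and $R=\frac12\sum_kE_k\kappa_k$. If $D_g(u,v)=Rt$ with $0<t\le1$, then
$$\|\nabla g(u)-\nabla g(v)\|\le\sqrt{2Rt}+\Big(\sum_k\gamma_k^2\min\{4,2Rt/E_k\}\Big)^{1/2}\le C\omega_\beta(t),$$
as one sees by splitting the sum according to whether $E_k\ge\sqrt t$. Theorem 4.1 gives $r(w_N)=O(N^{-\beta})$ when $x_0=0$ and $D_g(p,0)\le R$.

Conversely, use Lemma 4.1 with these $\kappa_k$, with $L=2N$ and with $m_k=1$. Answer as in Step IV of the proof of Theorem 4.2, setting $z_n^k=w_n^k$ and $p^k=0$ for $k\ge L$. Then $D_g(p,0)\le R$. At least $N$ of the first $2N$ blocks lie outside $J$, so every $N$-step method has, on some problem,
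$$r(w_N)\ge\frac{\sqrt N\,(2N)^{-\beta-1/2}}{288}\ge\frac{N^{-\beta}}{1000}.$$

## 7 Conclusion

For kernels with a regular modulus $\omega$, the best worst-case residual obtainable from $N$ resolvent evaluations has order $\Phi_\omega(N)$, and the inertial scheme (4.1) attains it. The Hilbert space rate $1/N$ extends, with a suitable kernel, to every superreflexive space. It holds uniformly over the kernels with modulus $\omega$ exactly when $\sum_k\sqrt{\delta_k}<\infty$.

The coefficients of (4.1) depend on the horizon $N$, and the lower bounds concern deterministic methods. The space in Theorem 4.2 depends on $N$, so an individual kernel may allow a better rate than $\Phi_\omega$. In infinite dimension that rate is never better than $1/N$.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. 63, 123–145 (1994)
2. Maingé, P.E.: Convergence theorems for inertial KM-type algorithms. J. Comput. Appl. Math. 219, 223–236 (2008)
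3. Alansari, M., et al.: An inertial iterative algorithm for generalized equilibrium problems and Bregman relatively nonexpansive mappings in Banach spaces. J. Inequal. Appl. 2022, 11 (2022)
4. Reich, S., Sabach, S.: Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal. 73, 122–135 (2010)
5. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. 30, 1905–1921 (2020)
6. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27, 640–660 (2017)
7. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)
8. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. 190, 57–87 (2021)
9. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
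10. Jia, Z., Shehu, Y., Yao, Y.: Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643 (2026)
11. Yoon, T., Kim, J., Suh, J.J., Ryu, E.K.: Optimal acceleration for minimax and fixed-point problems is not unique. arXiv:2404.13228 (2024)
12. Diakonikolas, J., Guzmán, C.: Complementary composite minimization, small gradients in general norms, and applications. Math. Program. 208 (2024)
13. Kim, J., Park, C., Ozdaglar, A., Diakonikolas, J., Ryu, E.K.: Mirror duality in convex optimization. arXiv:2311.17296 (2023)
14. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Proc. NeurIPS (2018)
15. Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25 (2024)
16. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
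17. Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. 3, 615–647 (2001)
18. Milman, V.D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Mathematics, vol. 1200. Springer, Berlin (1986)
19. Krauss, E.: A representation of maximal monotone operators by saddle functions. Rev. Roum. Math. Pures Appl. 30, 823–837 (1985)
20. Pisier, G.: Martingales with values in uniformly convex spaces. Isr. J. Math. 20, 326–350 (1975)
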